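\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hZ}{\widehat{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A short proof of the finite-sample bounds\\ for waste-free SMC samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Fay, Chopin and Vihola (2026) bounded the error of expectations estimated by waste-free SMC, assuming a spectral gap $\gamma$ and a $\chi^2$ bound between consecutive targets. We give a short, self-contained proof of their theorem, with no coupling, no Bernstein inequality and no recursion on warmness parameters. The proof gives smaller constants, covers the greedy variant, and needs consecutive targets to be close only in total variation. The same construction lowers the cost of estimating the $T$-th normalising constant to relative accuracy $\varepsilon$ from $\OO(T^3\gamma^{-1}\varepsilon^{-2})$ to $\OO(T^2\gamma^{-1}\varepsilon^{-2})$, which is the order of their lower bound.
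\end{abstract}

\section{Introduction}

\subsection{Background}

An SMC (Sequential Monte Carlo) sampler approximates distributions $\pi_0,\dots,\pi_T$ one after another, alternating Markov moves with reweighting and resampling. It returns estimates of expectations and of normalising constants. A finite-sample analysis asks how many Markov steps are enough for these estimates to reach a given accuracy with a given probability.

For the waste-free sampler of \citet{DC}, such an analysis was carried out by \citet{LCV}. Our purpose is to show that their main theorem has a much shorter proof.

\subsection{Waste-free Sequential Monte Carlo}\label{sec:algo}

Let $T\ge1$, let $\nu$ be a probability measure, and let
\[
\pi_t(\mathrm dx)=Z_t^{-1}g_t(x)\,\nu(\mathrm dx),\qquad 0\le t\le T,
\]
with $g_t\ge0$ and $0<Z_t<\infty$. Put $\pi_{-1}=\nu$, $g_{-1}=1$, $Z_{-1}=1$, and $G_t=g_t/g_{t-1}$, taken to be $0$ where $g_{t-1}=0$. For $t\ge1$, let $K_t$ be a Markov kernel with invariant law $\pi_{t-1}$. We also set $K_0(x,\cdot)=\nu$, so that the initial independent draws need no separate treatment.

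The sampler has a number of chains $M\ge1$ and chain lengths $P_0,\dots,P_T\ge1$. Starting from $\mu_{-1}=\nu$ and $\hZ_{-1}=1$, it performs the following steps for $t=0,\dots,T$.
\begin{enumerate}
\item \emph{Resample and move.} Independently for $m=1,\dots,M$, draw $X_t^{m,1}\sim\mu_{t-1}$, then $X_t^{m,p}\sim K_t(X_t^{m,p-1},\cdot)$ for $p=2,\dots,P_t$.
\item \emph{Pool and reweight.} Set
\[
\hpi_{t-1}=\frac1{MP_t}\sum_{m=1}^M\sum_{p=1}^{P_t}\delta_{X_t^{m,p}},\qquad
\mu_t(\varphi)=\frac{\hpi_{t-1}(G_t\varphi)}{\hpi_{t-1}(G_t)},\qquad
\hZ_t=\hZ_{t-1}\,\hpi_{t-1}(G_t).
\]
\end{enumerate}
If all weights vanish we set $\mu_t=\hpi_{t-1}$; this convention plays no role below. Waste-free SMC is the case $P_t=P$ for all $t$. Unequal lengths give the greedy variant of \citet{LCV}.

\subsection{Summary of main results}

We seek chain lengths for which
\begin{equation}\label{eq:goal}
\Pr\big(|\hpi_{T-1}(f)-\pi_{T-1}(f)|<\varepsilon\big)\ge1-\eta
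\qquad\text{for each $f$ with $|f|\le1$},
\end{equation}
or for which
\begin{equation}\label{eq:goalZ}
\Pr\big(|\hZ_T/Z_T-1|<\varepsilon\big)\ge3/4.
\end{equation}
Table~\ref{tab} lists the sufficient conditions, where $\gamma$ is a lower bound on the spectral gaps of the kernels.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
Estimate & Requirement on & \citet{LCV} & This paper\\ \hline
$\hpi_{T-1}(f)$ & consecutive targets & $\chi^2\le1$ & $\TV\le1/2$\\
 & $P_t$, $t<T$ & $\frac{128}{\gamma}\log\frac{128MT}{\eta}$ & $\frac{16}{\gamma}\log\frac{64MT}{\eta}$\\
 & $P_T$ & $\frac4{\gamma\varepsilon^2}\log\frac{256T}{\eta}$ & $\frac4{\gamma\varepsilon^2}\log\frac{64}{\eta}$\\ \hline
$\hZ_T$ & $P$ (for $M=1$, $\chi^2\le1$) & $\frac{20480\,T^2}{\gamma\varepsilon^2}$ & $\frac{17408\,T}{\gamma\varepsilon^2}$
\end{tabular}
\caption{Sufficient conditions for \eqref{eq:goal} and \eqref{eq:goalZ}. Each condition in the last column is implied by the one to its left.}
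\label{tab}
\end{table}

Our main contribution is the proof of the moment bound (Theorem~\ref{th:main}). It consists of two short lemmas and a union bound. Apart from textbook facts, the only result it quotes is Hoeffding's lemma for one bounded random variable. The bound for $\hZ_T$ (Theorem~\ref{th:Z}) is a by-product.

\subsection{Related work}

SMC samplers are due to \citet{DDJ}; \citet{CP} give a textbook account. For standard SMC, \citet{MMS23} obtained finite-sample bounds by induction on good events, on which the particles are coupled with exact draws and the average weight is not too small. They show that the resampled particles are then warm. The dependence on the weights was improved in \citet{MMS25}.

The closest work is \citet{LCV}, whose proof is the only one we know for the waste-free bound. They couple each whole chain maximally with a stationary one, derive and then bound a recursion for the warmness parameter, and use both a Hoeffding and a Bernstein inequality for Markov chains. We keep the induction on good events of \citet{MMS23}. From \citet{LCV} we keep the splitting of each chain into a short initial segment and a remainder, the threshold $1/4$ for the average weight, and the reduction from $M$ chains to one by convexity. Section~\ref{sec:overview} explains what replaces the rest. The two devices we use are familiar in other settings: discarding a little mass to get a bounded density \citep[see, e.g.,][Section~7]{DLSS}, and truncating importance weights in the analysis \citep[see, e.g.,][]{CD}.

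Hoeffding's inequality under a spectral gap is well known \citep{Lezaud,LP,FJS}, and \citet{Kachaiev} gives a short proof of its sharp form. We need only a slightly weaker form for reversible kernels, which we prove for completeness and do not claim as new. The argument is a discrete-time version of the transport-information argument of \citet[Theorem~3.1]{GLWY}; see \citet{WW} for the discrete-time theory.

Finally, \citet{PCB} study normalising constant estimates, including that of waste-free SMC, as $T\to\infty$ along a fixed regular annealing path. Theorem~\ref{th:Z} is non-asymptotic and does not require such a path.

\subsection{Organization of the paper}

Section~\ref{sec:known} states the theorems of \citet{LCV}, and Section~\ref{sec:main} states ours. Section~\ref{sec:proof} builds the good events and deduces the moment bound from two lemmas. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} proves the lemmas and the bound for $\hZ_T$.

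\subsection{Notation and definitions}

All functions are measurable, $\pi(f)=\int f\,\mathrm d\pi$, and $Kf(x)=\int K(x,\mathrm dy)f(y)$. We write $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. The inner product and norm of the real space $\mathcal L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the latter also denotes the operator norm. A kernel $K$ is $\pi$-reversible if $\pi(\mathrm dx)K(x,\mathrm dy)$ is symmetric; it is then self-adjoint on $\mathcal L^2(\pi)$. It has (absolute) spectral gap at least $\gamma$ if
\[
\|Kv\|\le(1-\gamma)\|v\|\qquad\text{whenever }v\in\mathcal L^2(\pi),\ \pi(v)=0.
\]
If $\pi'$ has density $\rho$ with respect to $\pi$, then
\begin{equation}\label{eq:div}
\chi^2(\pi'\mid\pi)=\|\rho-1\|^2,\qquad
\TV(\pi',\pi)=\tfrac12\pi(|\rho-1|)=1-\pi(\rho\wedge1).
\end{equation}
We set $\rho_t=G_tZ_{t-1}/Z_t$. When $\pi_t\ll\pi_{t-1}$, this is the density of $\pi_t$ with respect to $\pi_{t-1}$. The $m$-th chain of iteration $t$ is $X_t^m=X_t^{m,1:P_t}$. The $\sigma$-algebra $\cG_t$ is generated by iterations $0,\dots,t$, and $\cG_{-1}$ is trivial.

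\section{Known results and assumptions}\label{sec:known}

\citet{LCV} work under the following two assumptions.

\begin{assumption}\label{ass:gap}
There is $\gamma\in(0,1]$ such that, for $1\le t\le T$, the kernel $K_t$ is $\pi_{t-1}$-reversible with spectral gap at least $\gamma$.
\end{assumption}

The same property holds automatically for $K_0$, whose gap is $1$.

\begin{assumption}\label{ass:chi}
For $0\le t\le T$, $\pi_t\ll\pi_{t-1}$ and $\chi^2(\pi_t\mid\pi_{t-1})\le1$.
\end{assumption}

\begin{theorem}[{\citealp[Theorems~3.3 and~3.4]{LCV}}]\label{th:old}
Under Assumptions~\ref{ass:gap} and~\ref{ass:chi}, for $M\ge1$, $\varepsilon>0$ and $\eta\in(0,1)$, the guarantee \eqref{eq:goal} holds if
\[
P_t\ge\frac{128}{\gamma}\log\frac{128MT}{\eta}\quad(t<T),\qquad
P_T\ge\frac4{\gamma\varepsilon^2}\log\frac{256T}{\eta}.
\]
\end{theorem}

Their main theorem is the case of equal lengths. Under the same assumptions, their Theorem~3.5 gives \eqref{eq:goalZ} for $\varepsilon\in(0,2)$, $M=1$ and $P\ge20480\,T^2/(\gamma\varepsilon^2)$. For general $M$ they also require $P\ge32\log(256MT)/\gamma$. None of these results is used in our proofs.

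\section{Main results}\label{sec:main}

\subsection{Moments}

For moments, the following condition can replace Assumption~\ref{ass:chi}.

\begin{assumption}\label{ass:tv}
For $0\le t<T$, $\pi_t\ll\pi_{t-1}$ and $\TV(\pi_t,\pi_{t-1})\le1/2$.
\end{assumption}

By \eqref{eq:div} and the Cauchy--Schwarz inequality, $\TV\le\frac12\sqrt{\chi^2}$, so Assumption~\ref{ass:chi} implies Assumption~\ref{ass:tv}. The latter allows weights of infinite variance.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:gap} and~\ref{ass:tv}, for all $M,P_0,\dots,P_T\ge1$, $\varepsilon>0$ and $|f|\le1$,
\begin{equation}\label{eq:main}
\Pr\big(|\hpi_{T-1}(f)-\pi_{T-1}(f)|\ge\varepsilon\big)
\le32M\sum_{t=0}^{T-1}e^{-\gamma P_t/16}+32\,e^{-\gamma P_T\varepsilon^2/4}.
\end{equation}
In particular, for $\eta\in(0,1)$, the guarantee \eqref{eq:goal} holds if
\begin{equation}\label{eq:lengths}
P_t\ge\frac{16}{\gamma}\log\frac{64MT}{\eta}\quad(t<T),\qquad
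P_T\ge\frac4{\gamma\varepsilon^2}\log\frac{64}{\eta}.
\end{equation}
\end{theorem}

The hypotheses of Theorem~\ref{th:old} imply Assumption~\ref{ass:tv} and \eqref{eq:lengths}. Theorem~\ref{th:main} therefore contains Theorem~\ref{th:old}, with its constants, for every $M$.

\subsection{Normalising constant}

\begin{theorem}\label{th:Z}
Under Assumptions~\ref{ass:gap} and~\ref{ass:chi}, with $P_t=P$ for all $t$, for all $M\ge1$ and $\varepsilon\in(0,2)$,
\begin{equation}\label{eq:Z}
\Pr\big(|\hZ_T/Z_T-1|\ge\varepsilon\big)\le32MT\,e^{-\gamma P/16}+\frac{1088\,(T+1)}{\gamma P\varepsilon^2}.
\end{equation}
In particular, \eqref{eq:goalZ} holds if
\[
P\ge\max\Big(\frac{16}{\gamma}\log(256MT),\ \frac{17408\,T}{\gamma\varepsilon^2}\Big).
\]
\end{theorem}

For $M=1$ the second term of the maximum is the larger one. The theorem thus contains the normalising constant bound recalled in Section~\ref{sec:known}. For fixed $M$, it gives a total of $\OO(T^2\gamma^{-1}\varepsilon^{-2})$ Markov steps. This is the order of the worst-case lower bound, asymptotic as $\varepsilon\to0$, in \citet[Proposition~3.1]{LCV}. It removes the factor $T$ between the two bounds, which they left as an open problem.

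\section{Proof scheme}\label{sec:proof}

\subsection{Overview}\label{sec:overview}

We show that, after an unlikely event is discarded, the law of each starting point at iteration $t$ is at most $16\,\pi_{t-1}$. The constant reproduces itself. The first eighth of a chain contributes at most $16/8=2$ to the density of the pooled sample. At the end of that segment the density is at most $2$ outside a small set. We discard the runs in which a chain is in that set at that moment, so the remainder also contributes at most $2$. Normalising the weights costs a factor $4$, and $4\,(2+2)=16$.

Three choices make this shorter than the argument of \citet{LCV}.
\begin{enumerate}
\item We restrict to good events and never condition on them. Their probabilities do not enter the density bound, so there is no recursion to solve.
\item We test the value of a density at one state of each chain. This replaces the coupling of paths.
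\item We bound the average weight from below through $\rho_t\wedge1$. The Hoeffding bound needed for $f$ then also controls the weights, and no Bernstein inequality is required.
\end{enumerate}

\subsection{Construction of the good events}\label{sec:events}

Call an event $\bfC\in\cG_t$ \emph{warm at time $t$} if
\[
\E[\one_{\bfC}\,\mu_t(\varphi)]\le16\,\pi_t(\varphi)\qquad\text{for all }\varphi\ge0.
\]
The sure event is warm at time $-1$, since $\mu_{-1}=\pi_{-1}$.

Fix $0\le t\le T$ and an event $\bfC$ that is warm at time $t-1$. When working within iteration $t$, we abbreviate
\[
(\pi,\hpi,K,P,\rho,X)=(\pi_{t-1},\hpi_{t-1},K_t,P_t,\rho_t,X_t),
\]
and $Y=Y_{1:P}$ denotes a stationary chain with kernel $K$. The measure $\varphi\mapsto\E[\one_{\bfC}\,\mu_{t-1}(\varphi)]$ has mass at most $1$ and is dominated by $16\pi$. It therefore has a density $h$ with respect to $\pi$ satisfying
\[
0\le h\le16,\qquad\pi(h)\le1,\qquad\text{and hence}\qquad\|h\|\le4.
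\]
Given $\cG_{t-1}$, each $X^m$ is a Markov chain with kernel $K$ and initial law $\mu_{t-1}$. So, for every $m$ and every function $F\ge0$ of a path,
\begin{equation}\label{eq:transfer}
\E[\one_{\bfC}F(X^m)]=\E[h(Y_1)F(Y)]\le16\,\E[F(Y)].
\end{equation}

For $t<T$, let $r=\lfloor P/8\rfloor$ and $u=K^rh$, and define two events in $\cG_t$:
\[
\bfA=\{u(X^{m,r+1})\le2\text{ for all }m\},\qquad
\bfB=\{\hpi(\rho)\ge1/4\}.
\]

\begin{lemma}\label{lem:warm}
Under Assumptions~\ref{ass:gap} and~\ref{ass:tv}, the event $\bfC\cap\bfA\cap\bfB$ is warm at time $t$, and
\[
\Pr(\bfC\setminus\bfA)\le16M\,e^{-\gamma P/8}.
\]
\end{lemma}

\subsection{Concentration under the spectral gap assumption}

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass:gap}, if $0\le t\le T$ and $\bfC$ is warm at time $t-1$, then for $|f|\le1$ and $\varepsilon>0$,
\[
\Pr\big(\bfC\cap\{\hpi(f)-\pi(f)\ge\varepsilon\}\big)\le16\,e^{-\gamma P\varepsilon^2/4}.
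\]
\end{lemma}

For $t<T$, apply this to $f=1-2(\rho\wedge1)$, which satisfies $|f|\le1$. By \eqref{eq:div} and Assumption~\ref{ass:tv}, $\pi(f)\le0$. Outside $\bfB$ we have $\hpi(\rho\wedge1)<1/4$, so $\hpi(f)>1/2$. Taking $\varepsilon=1/2$ gives
\begin{equation}\label{eq:B}
\Pr(\bfC\setminus\bfB)\le16\,e^{-\gamma P/16}.
\end{equation}

\subsection{Finishing the induction}\label{sec:induction}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\bfC_{-1}$ be the sure event. For $t=0,\dots,T-1$, apply the construction of Section~\ref{sec:events} to $\bfC=\bfC_{t-1}$, and set $\bfC_t=\bfC\cap\bfA\cap\bfB$. By Lemma~\ref{lem:warm} and induction, $\bfC_t$ is warm at time $t$. By the same lemma and \eqref{eq:B}, $\Pr(\bfC_{t-1}\setminus\bfC_t)\le32Me^{-\gamma P_t/16}$. Hence
\begin{equation}\label{eq:loss}
1-\Pr(\bfC_{T-1})\le32M\sum_{t=0}^{T-1}e^{-\gamma P_t/16}.
\end{equation}
Lemma~\ref{lem:conc}, applied at iteration $T$ to $\bfC_{T-1}$ with $f$ and with $-f$, now gives \eqref{eq:main}. Under \eqref{eq:lengths}, each of the two terms in \eqref{eq:main} is at most $\eta/2$.
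\end{proof}

\subsection{Second moment bounds for the normalising constant}\label{sec:Zscheme}

This subsection is needed only for Theorem~\ref{th:Z}. With the events just constructed, put
\[
\Delta_t=\one_{\bfC_{t-1}}\big(\hpi_{t-1}(\rho_t)-1\big),\qquad
b_t=\E[\Delta_t\mid\cG_{t-1}],\qquad0\le t\le T.
\]
The events decrease, so $\hZ_T/Z_T=\prod_{t=0}^T(1+\Delta_t)$ on $\bfC_{T-1}$.

\begin{lemma}\label{lem:moments}
Under the hypotheses of Theorem~\ref{th:Z}, for $0\le t\le T$,
\[
\E[\Delta_t^2]\le\frac{32}{\gamma P},\qquad\E|b_t|\le\frac4{\gamma P}.
\]
\end{lemma}

The conditional bias of each factor is thus of the order of its variance, and the centred errors $\Delta_t-b_t$ are orthogonal. Summing the errors before taking absolute values is what saves the factor $T$.

\section{Conclusion}\label{sec:conclusion}

\subsection{Practical recommendations}

For moments, Theorem~\ref{th:main} supports the advice of \citet{LCV} to spend the accuracy budget on the last iteration. It adds that the length required there does not depend on $T$, and that a constant overlap between consecutive targets is enough. For normalising constants, chain lengths proportional to $T$ suffice. When $T$ is of order $d^{1/2}$, as in the tempering schedules they study in dimension $d$, the cost bound falls from $\OO(d^{3/2}\gamma^{-1}\varepsilon^{-2})$ to $\OO(d\gamma^{-1}\varepsilon^{-2})$.

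\subsection{Future work}

Our proofs use only the marginal law of each chain. Like the earlier bounds, ours therefore show no gain from increasing $M$. Obtaining an error that decreases with $MP$ would require control of the joint law of several chains.

\appendix
\section{Postponed proofs}\label{app}

We use the abbreviations of Section~\ref{sec:events} throughout.

\subsection{Propagation of warmness (Lemma~\ref{lem:warm})}

\begin{proof}
Reversibility gives $\pi(h\,K^r\psi)=\pi(u\psi)$ for all $\psi\ge0$. By \eqref{eq:transfer} and the Markov property, it follows that for $F\ge0$,
\begin{equation}\label{eq:shift}
\E[\one_{\bfC}F(X^{m,r+1:P})]=\E[u(Y_{r+1})F(Y_{r+1:P})].
\end{equation}

Let $\varphi\ge0$. For $p\le r$, \eqref{eq:transfer} gives $\E[\one_{\bfC\cap\bfA}\,\varphi(X^{m,p})]\le16\,\pi(\varphi)$. For $p>r$, \eqref{eq:shift} gives
\[
\E[\one_{\bfC\cap\bfA}\,\varphi(X^{m,p})]
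\le\E\big[u(Y_{r+1})\one_{\{u(Y_{r+1})\le2\}}\varphi(Y_p)\big]\le2\,\pi(\varphi).
\]
Averaging over $m$ and $p$, we get
\[
\E[\one_{\bfC\cap\bfA}\,\hpi(\varphi)]\le(16r/P+2)\,\pi(\varphi)\le4\,\pi(\varphi).
\]
On $\bfB$ we have $\mu_t(\varphi)=\hpi(\rho\varphi)/\hpi(\rho)\le4\,\hpi(\rho\varphi)$. The last display, applied to $\rho\varphi$, therefore proves warmness:
\[
\E[\one_{\bfC\cap\bfA\cap\bfB}\,\mu_t(\varphi)]\le16\,\pi(\rho\varphi)=16\,\pi_t(\varphi).
\]

Next let $a=\pi(h)=\pi(u)\le1$. Where $u>2$ we have $u\le2(u-a)$. A union bound and \eqref{eq:shift} give
\[
\Pr(\bfC\setminus\bfA)\le M\pi(u\one_{\{u>2\}})\le2M\pi\big((u-a)^+\big)=M\pi(|u-a|)\le M\|K^r(h-a)\|.
\]
Since $\|h-a\|\le\|h\|\le4$, the spectral gap bounds the right-hand side by $4Me^{-\gamma r}$. Finally, $\gamma r\ge\gamma P/8-1$ and $4e\le16$.
\end{proof}

\subsection{Concentration (Lemma~\ref{lem:conc})}

\begin{proof}
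Let $\bar f=f-\pi(f)$ and $\theta>0$. We first prove the stationary bound
\begin{equation}\label{eq:mgf}
\E\exp\Big(\theta\sum_{p=1}^P\bar f(Y_p)\Big)\le e^{P\theta^2/\gamma}.
\end{equation}
Let $D$ be multiplication by $e^{\theta\bar f/2}$. By the Markov property, the left-hand side equals
\[
\langle D1,(DKD)^{P-1}D1\rangle\le\pi(e^{\theta\bar f})\,\|DKD\|^{P-1}.
\]
Hoeffding's lemma \citep{Hoeffding} states that $\pi(e^{\theta\bar f})\le e^{\theta^2/2}$ when $|f|\le1$. As $\gamma\le1$, it remains to show that $\|DKD\|\le e^{\theta^2/\gamma}$.

The operator $DKD$ is self-adjoint and $D$ is invertible. Substituting $v=Dw$ in the Rayleigh quotient $|\langle w,DKDw\rangle|/\|w\|^2$ gives
\[
\|DKD\|=\sup_{\|v\|=1}\frac{|\langle v,Kv\rangle|}{\pi(v^2e^{-\theta\bar f})}.
\]
Fix $v$ with $\|v\|=1$, and let $\sigma=\|v-\pi(v)\|$, so that $\sigma^2=1-\pi(v)^2$. The spectral gap gives
\[
|\langle v,Kv\rangle|\le\pi(v)^2+(1-\gamma)\sigma^2=1-\gamma\sigma^2\le e^{-\gamma\sigma^2}.
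\]
Since $\|v\pm1\|^2=2\pm2\pi(v)$, the Cauchy--Schwarz inequality gives
\[
\pi(v^2\bar f)=\pi\big((v^2-1)f\big)\le\|v-1\|\,\|v+1\|=2\sigma.
\]
By Jensen's inequality for the probability measure $v^2\pi$, the denominator is at least $e^{-2\theta\sigma}$. The quotient is thus at most $e^{2\theta\sigma-\gamma\sigma^2}\le e^{\theta^2/\gamma}$, which proves \eqref{eq:mgf}.

Now use convexity of the exponential, then \eqref{eq:transfer} and \eqref{eq:mgf}:
\[
\E\big[\one_{\bfC}\,e^{\theta P\hpi(\bar f)}\big]
\le\frac1M\sum_{m=1}^M\E\Big[\one_{\bfC}\exp\Big(\theta\sum_{p=1}^P\bar f(X^{m,p})\Big)\Big]
\le16\,e^{P\theta^2/\gamma}.
\]
Markov's inequality with $\theta=\gamma\varepsilon/2$ gives the lemma.
\end{proof}

This completes the proof of Theorem~\ref{th:main}, and hence of Theorem~\ref{th:old}.

\subsection{The normalising constant (Lemma~\ref{lem:moments} and Theorem~\ref{th:Z})}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
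Take $\bfC=\bfC_{t-1}$ and $\bar\rho=\rho-1$. Then $\pi(\bar\rho)=0$ and $\|\bar\rho\|\le1$, so $\|K^k\bar\rho\|\le(1-\gamma)^k$. Convexity of the square and \eqref{eq:transfer} give
\[
\E[\Delta_t^2]\le16\,\E\Big[\Big(\frac1P\sum_{p=1}^P\bar\rho(Y_p)\Big)^2\Big]
=\frac{16}{P^2}\sum_{p,q=1}^P\langle\bar\rho,K^{|p-q|}\bar\rho\rangle\le\frac{32}{\gamma P}.
\]
Moreover $b_t=\one_{\bfC}\,\mu_{t-1}(\psi)$, where $\psi=P^{-1}\sum_{k=0}^{P-1}K^k\bar\rho$ has norm at most $1/(\gamma P)$. Hence $\E|b_t|\le\pi(h|\psi|)\le\|h\|\,\|\psi\|\le4/(\gamma P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Z}]
Put
\[
s=\frac{T+1}{\gamma P},\qquad S=\sum_{t=0}^T(\Delta_t-b_t),\qquad R=\sum_{t=0}^T\big(|b_t|+\Delta_t^2\big).
\]
The terms of $S$ are martingale differences, and $\E[(\Delta_t-b_t)^2]\le\E[\Delta_t^2]$. Lemma~\ref{lem:moments} therefore gives $\E[S^2]\le32s$ and $\E[R]\le36s$. By Markov's inequality and $\varepsilon<2$,
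\begin{equation}\label{eq:SR}
\Pr(|S|>\varepsilon/4)+\Pr(R>\varepsilon/8)\le\frac{512s}{\varepsilon^2}+\frac{288s}{\varepsilon}\le\frac{1088s}{\varepsilon^2}.
\end{equation}
Suppose that $\bfC_{T-1}$ occurs, that $|S|\le\varepsilon/4$, and that $R\le\varepsilon/8$. Then $|\Delta_t|\le1/2$ for all $t$, so $|\log(1+\Delta_t)-\Delta_t|\le\Delta_t^2$. Summing over $t$ yields
\[
|\log(\hZ_T/Z_T)|\le|S|+R\le3\varepsilon/8<1.
\]
Since $|e^x-1|\le2|x|$ for $|x|\le1$, we obtain $|\hZ_T/Z_T-1|<\varepsilon$. Adding \eqref{eq:loss} and \eqref{eq:SR} proves \eqref{eq:Z}. Under the stated condition on $P$, each term of \eqref{eq:Z} is at most $1/8$, because $T+1\le2T$.
\end{proof}

\end{document}
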